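# The size of symbolic models for vehicles and other reversible systems on Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic models built on uniform grids need no stability assumption, but they use on the order of $\delta^{-n}$ states to capture every controller that tolerates disturbances of size $\delta$. We determine how far this number can be reduced at a small fixed output precision. The models must satisfy approximate simulation and alternating simulation relations and are otherwise arbitrary. The plants are approximately controllable left-invariant systems with finitely many reversible inputs, on simply connected Lie groups of dimension $n$ with no non-abelian nilpotent quotient. If the sampled motions generate a generic subgroup of rank $r$ in the abelianization $\mathbb R^d$, the smallest model has $\delta^{-(n-d^2/r)+o(1)}$ states. If $d=0$, the grid exponent is optimal. For the vehicle of Zamani, Pola, Mazo and Tabuada, the exponent is $3-1/\lfloor1/\mu\rfloor$ for almost every input quantization $\mu\le1/2$. At their value $\mu=0.3$ it lies between $8/3$ and $14/5$.

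## 1. Introduction

A symbolic model replaces a control system by a finite one, on which controllers can be computed by solving games. The cost of this computation grows with the size of the model, so it matters how small a faithful model can be.

Chained-form systems with suitably quantized inputs evolve on lattices [BMP02]. Incrementally stable systems have approximately bisimilar models, whose size is fixed by the output precision $\varepsilon$ [PGT08, GPT10]. Zamani, Pola, Mazo and Tabuada [ZPMT12] removed both restrictions with a nondeterministic grid and illustrated it on a vehicle. They named the size of the model as the remaining limitation and mentioned non-uniform quantization as a possible remedy. Liu [Liu17] later showed that fine grids retain every controller that tolerates a disturbance $\delta$, at the cost of a mesh proportional to $\delta$. The aspect ratio of grids is optimized in [WRR17]. The closest lower bounds we know of are the rate-distortion bounds of [DG25], which concern autonomous systems and average error over a finite horizon.

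We go beyond this work in two directions: i) we prove lower bounds for arbitrary models of systems with inputs, at fixed $\varepsilon$; ii) we construct models with matching exponents. Trajectories of our systems under a common input stay at constant distance, so the lower bounds owe nothing to expansion. The main result is the following.

*Consider a reversible, approximately controllable invariant system with finitely many inputs that satisfies the bracket and density conditions of Section 2. At small fixed precision, its smallest model has $\delta^{-n+o(1)}$ states if the group has no abelian quotient. It has $\delta^{-(n-d^2/r)+o(1)}$ states if the steps generate a generic subgroup of rank $r$ in the abelianization $\mathbb R^d$.*

For $d=1$ we also obtain a formula without genericity. A qualitative precursor is Turing's theorem that a compact connected Lie group approximable by finite groups is abelian [Tur38].

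We apply the results to the vehicle of [ZPMT12], with its original inputs, sampling time and domain. Non-uniform quantization saves a power of $1/\delta$ there, but no construction saves more than a factor $\delta^{-1/3-o(1)}$.

## 2. Control Systems on Lie Groups

### 2.1. Notation

Let $G$ be a connected Lie group of dimension $n$. Fix an orthonormal basis $E_1,\dots,E_n$ of its Lie algebra $\mathfrak g$, and let $\mathbf d$ be the associated right-invariant distance. With $|g|=\mathbf d(g,1)$ we have
$$\mathbf d(g,h)=|gh^{-1}|,\qquad |gh|\le|g|+|h|,\qquad|\exp X|\le|X|.$$
Left multiplications by the elements of a compact set are uniformly bi-Lipschitz. The closed $\rho$-neighborhood of a set $A$ is $\mathcal B_\rho(A)$, and $\mathcal B_\rho=\mathcal B_\rho(1)$.

Put $\mathfrak k=[\mathfrak g,\mathfrak g]$ and $d=n-\dim\mathfrak k$, and identify $\mathfrak k^\perp$ with $\mathbb R^d$. We assume that $G$ is simply connected or that $d=0$. The projection onto $\mathfrak k^\perp$ then integrates to a homomorphism $p:G\to\mathbb R^d$ with $|p(g)|\le|g|$ and $p(\exp b)=b$ for $b\in\mathbb R^d$. Its kernel $K$ has Lie algebra $\mathfrak k$.

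The letters $c,C$ denote positive constants that may change between occurrences. They never depend on $\varepsilon$, $\delta$, $\Delta$ or the model.

We use the Steinitz lemma [GS80] in the following form. Vectors of norm at most $t$ in $\mathbb R^d$ with sum $b$ can be ordered so that all partial sums lie within $2dt$ of the segment $[0,b]$.

### 2.2. Control systems

**Definition 2.1.** An *invariant control system* $\Sigma$ is an equation $\dot\xi=\xi A_u$ on $G$, where $A_u\in\mathfrak g$ and $u$ ranges over a finite set $\mathsf U$.

Inputs are held for a fixed sampling time $\tau$, so one step maps $x$ to $xg_u$, where $g_u=\exp(\tau A_u)$. We discard duplicate inputs, so that the $g_u$ are distinct. A word $w=u_1\cdots u_k$ has length $|w|=k$ and product $g_w=g_{u_1}\cdots g_{u_k}$.

Every step is an isometry. Thus the incremental forward completeness bound of [ZPMT12] holds for equal inputs with $\beta(r,t)=r$, but errors never decay.

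Let $\Lambda\subseteq\mathbb R^d$ be the group generated by the vectors $p(g_u)$, and let $r$ be its rank. Write $\|b\|$ for word length in these generators, and put $\Lambda_L=\{b\in\Lambda:\|b\|\le L\}$.

### 2.3. Controllability and density

Fix a compact domain $D\subseteq G$. The following assumptions hold throughout Section 4.

- **(A1)** Every input $u$ has a reverse $\bar u$ with $g_{\bar u}=g_u^{-1}$.
- **(A2)** There are a compact set $D_0\subseteq\operatorname{int}D$ and a connected open set $O\subseteq D_0$, containing $1$ and every $g_u$, such that the points reachable from $1$ by steps within $D_0$ are dense in $O$.
- **(A3)** $[\mathfrak g,\mathfrak k]=\mathfrak k$.
- **(A4)** For some $\kappa>0$ and every bounded set in $\mathbb R^d$, there is $C$ such that, for all $L\ge1$, the set lies within $CL^{-\kappa}$ of $\Lambda_L$.

Assumption (A3) says that $\mathfrak g$ has no non-abelian nilpotent quotient, and it is automatic if $d\le1$. Assumption (A4) is vacuous if $d=0$.

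For $d\ge1$ we call $\Lambda$ *generic* if (A4) holds for every positive $\kappa<r/d-1$. By the Borel–Cantelli lemma and transference [Cas57, Ch. V], almost every choice of $r>d$ vectors generates a generic group.

For each large fixed $\gamma$,
$$cL^{r-d}\le\#\{b\in\Lambda_L:|b|\le\gamma\}\le CL^{r-d}.\tag{2.1}$$
Indeed, some $d$ members of a $\mathbb Z$-basis of $\Lambda$ span $\mathbb R^d$. Once the other $r-d$ coordinates are fixed, the condition $|b|\le\gamma$ leaves a bounded, nonzero number of choices.

For $d=1$ define
$$\lambda(\delta)=\min_{0\ne b\in\Lambda}\big(|b|+\delta\|b\|\big).$$
Each $\Lambda_L$ is finite, so $\lambda(\delta)/\delta\to\infty$ as $\delta\to0$. The pigeonhole principle and (2.1), with $L=\lceil\delta^{-1/r}\rceil$, give
$$\lambda(\delta)\le C\delta^{1-1/r}.\tag{2.2}$$

## 3. Symbolic Models and Approximate Equivalence Notions

### 3.1. Systems

A *system* consists of a set of states, a set of inputs, successor sets $\mathbf{Post}_u(x)$, and an output map $H$ into $G$. An input $u$ is *enabled* at $x$ if $\mathbf{Post}_u(x)\neq\varnothing$.

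For $\delta\ge0$, the disturbed plant $S^\delta$ has states $G$, inputs $\mathsf U$, the identity as output map, and $\mathbf{Post}_u(x)=\mathcal B_\delta(xg_u)$. Its restriction $S^\delta_D$ has states $D$ and enables $u$ at $x$ exactly when this ball lies in $D$.

### 3.2. System relations

**Definition 3.1** ([GP07, PT09, ZPMT12]). Let $R$ relate every state of $S_a$ to some state of $S_b$, with the outputs of related states at distance at most $\varepsilon$.

- We write $S_a\preceq^\varepsilon_{\mathcal S}S_b$ if, for some such $R$ and all $(x_a,x_b)\in R$, every successor of $x_a$ is related to some successor of $x_b$.
- We write $S_a\preceq^\varepsilon_{\mathcal{AS}}S_b$ if, for some such $R$, all $(x_a,x_b)\in R$ and every $u_a$ enabled at $x_a$, there is $u_b$ enabled at $x_b$ such that every $u_b$-successor of $x_b$ is related to some $u_a$-successor of $x_a$.

**Definition 3.2.** A finite system $T$ is an *$(\varepsilon,\delta)$-model* of $\Sigma$ on $D$ if
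$$S^0_D\preceq^\varepsilon_{\mathcal S}T\preceq^\varepsilon_{\mathcal S}S^\delta,\tag{3.1}$$
$$S^\delta_D\preceq^\varepsilon_{\mathcal{AS}}T\preceq^\varepsilon_{\mathcal{AS}}S^0.\tag{3.2}$$
The least number of states of such a model is denoted by $N_\varepsilon(\delta)$.

The two relations with the undisturbed plant are those of [ZPMT12, Theorem 4.1]. They survive the addition of arbitrary successors to an enabled input, so they do not limit conservatism. The other two relations do, in the manner of [Liu17]: every run of $T$ is explained by disturbances of size $\delta$, and controllers that tolerate such disturbances carry over to $T$.

## 4. Smallest Symbolic Models for Invariant Control Systems

We first construct a model. It follows the abelian coordinate exactly for as long as it can, and rounds that coordinate only occasionally.

Let $L\ge2$ be an integer, and put $\eta=\delta/4$ and $s=\delta L/8\ge\eta$. Let $F\subset\mathbb R^d$ be a finite set such that
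$$\text{every point of }p(\mathcal B_2(D))\text{ is within }s\text{ of }F+\Lambda_L.\tag{4.1}$$
For $t\in\mathbb R^d$, choose a maximal $\eta$-separated subset $Z_t$ of $p^{-1}(t)\cap\mathcal B_2(D)$.

The system $S_{\mathsf q}$ has inputs $\mathsf U$ and states $(f,b,z)$, where $f\in F$, $b\in\Lambda_{2L}$ and $z\in Z_{f+b}$. The output is $z$. If $zg_u\notin\mathcal B_1(D)$, there is no $u$-successor. Otherwise put $b^+=b+p(g_u)$. The $u$-successors are:

- all states $(f,b^+,z')$ with $\mathbf d(zg_u,z')\le2\eta$, if $\|b^+\|\le2L$;
- all states $(f',b',z')$ with $\|b'\|\le L$ and $\mathbf d(zg_u,z')\le4s$, if $\|b^+\|>2L$.

**Theorem 4.1.** *If $\delta L\le\varepsilon\le1$, then $S_{\mathsf q}$ is an $(\varepsilon,\delta)$-model. For $F$ inside a fixed bounded set, it has at most $C|F|L^{r-d}\delta^{-(n-d)}$ states.*

*Proof.* Right multiplication by $\exp(-t)$ maps $Z_t$ isometrically into a fixed compact subset of $K$. Hence $|Z_t|\le C\eta^{-(n-d)}$, and (2.1) gives the count.

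For $q=(f,b,z)$, define two relations:

- $(x,q)\in R$ if some $\tilde x\in p^{-1}(f+b)$ has $\mathbf d(x,\tilde x)\le s$ and $\mathbf d(\tilde x,z)\le\eta$;
- $(q,y)\in R'$ if $\mathbf d(z,y)\le\frac\delta2(2L-\|b\|)$.

Both keep outputs within $\varepsilon$, and both relate every state to its own output. Each $x\in\mathcal B_{3/2}(D)$ is related by both to a state with $\|b\|\le L$. To see this, choose $f+b$ by (4.1), put $\tilde x=\exp(f+b-p(x))\,x$, and choose $z\in Z_{f+b}$ within $\eta$ of $\tilde x$.

Suppose $(x,q)\in R$ and $zg_u\in\mathcal B_1(D)$. Then $xg_u$ is $R$-related to a $u$-successor of $q$. In the first case of the transition rule, take $z'\in Z_{f+b^+}$ within $\eta$ of $\tilde xg_u$. In the second, apply the preceding paragraph to $xg_u$, and note that $\mathbf d(zg_u,z')\le2(s+\eta)\le4s$. In particular, $u$ is enabled at $q$ exactly when $zg_u\in\mathcal B_1(D)$.

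Suppose $(q,y)\in R'$, and let $q'$ be any $u$-successor of $q$. Then $q'$ is $R'$-related to some $y'\in\mathcal B_\delta(yg_u)$. In the first case,
$$\mathbf d(yg_u,z')\le\tfrac\delta2(2L-\|b\|)+\tfrac\delta2\le\tfrac\delta2(2L-\|b^+\|)+\delta,$$
so it suffices to move at most $\delta$ along a shortest path toward $z'$. In the second case $\|b\|=2L$, so $y=z$, and $y'=yg_u$ works because $4s=\delta L/2$.

Finally, if $x$ is related to $q$ by either relation and $xg_u\in D$, then $u$ is enabled at $q$. Thus $R$, $R'$ and their inverses, restricted to $D$ where needed, give (3.1) and (3.2). ∎

We can now state the main result.

**Theorem 4.2.** *Assume (A1)–(A4). There is $\varepsilon_0>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0]$ and as $\delta\to0$:*

1. *if $d=0$, then $N_\varepsilon(\delta)=\delta^{-n+o(1)}$;*
2. *if $d\ge1$ and $\Lambda$ is generic, then $N_\varepsilon(\delta)=\delta^{-(n-d^2/r)+o(1)}$;*
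3. *if $d=1$, then $N_\varepsilon(\delta)=\delta^{-(n-1)+o(1)}/\lambda(\delta)\ge\delta^{-(n-1/r)+o(1)}$.*

*The lower bounds hold for every finite system satisfying (3.1), whatever its input set.*

The lower bounds rest on two lemmas. The first says that short words reach many points in each fiber of $p$. The second says that a model loses accuracy whenever it merges two such points.

The first lemma adapts the Solovay–Kitaev commutator recursion; see [DN06], and [Kup15] for perfect groups. Here we must also handle the abelian quotient and keep trajectories in $D$. Fix $\rho\in(0,1)$ with $\mathcal B_{4\rho}(D_0)\subseteq D$.

**Lemma 4.3.** *There is $\rho_0\in(0,\rho]$ such that for every $a>0$ there is $C$ with the following property. Let $x,x'\in\mathcal B_{\rho_0}$ satisfy $b=p(x')-p(x)\in\Lambda$, and let $0<\Delta<1$. Then some word $w$ satisfies*
$$p(g_w)=b,\qquad\mathbf d(xg_w,x')\le\Delta,\qquad|w|\le C(\|b\|+\Delta^{-a}),$$
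*and its trajectory from $x$ stays in $\mathcal B_{3\rho}(D_0)$.*

*Proof.* Let $\operatorname{ex}(w)$ be the largest distance from $D_0$ of the product of a prefix of $w$. Let $\bar w$ be the word that retraces $w$. Then
$$\operatorname{ex}(ww')\le\max\{\operatorname{ex}(w),\,|g_w|+\operatorname{ex}(w')\},\qquad\operatorname{ex}(\bar w)\le|g_w|+\operatorname{ex}(w).\tag{4.2}$$

*Step 1. For each $\beta>0$ there is $\beta'\in(0,\beta]$ such that every point of $K\cap\mathcal B_{\beta'}$ is a limit of points $g_w\in K$ with $\operatorname{ex}(w)\le\beta$.*

By (A3), the map $(X_i)\mapsto\sum_i[E_i,X_i]$ sends $\mathfrak k^n$ onto $\mathfrak k$. Put $h_i=\exp(\sigma E_i)$. The map $(k_i)\mapsto\prod_ih_ik_ih_i^{-1}k_i^{-1}$ from $K^n$ to $K$ has differential
$$(X_i)\mapsto\sum_i(\operatorname{Ad}h_i-1)X_i=\sigma\sum_i[E_i,X_i]+O(\sigma^2)$$
at the identity, which is onto for small $\sigma$. The image of $(K\cap\mathcal B_\sigma)^n$ is therefore a neighborhood of $1$ in $K$.

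By (A2), the $h_i$ and $k_i$ are limits of products of words with $\operatorname{ex}=0$. By (4.2), the corresponding products of commutators have $\operatorname{ex}\le8n\sigma$, which is at most $\beta$ for small $\sigma$.

*Step 2. For each $\beta>0$ there is $t\in(0,\beta]$ such that every $b\in\Lambda$ with $|b|\le t$ equals $p(g_w)$ for a word with $|w|\le C\|b\|$, $|g_w|\le\beta$ and $\operatorname{ex}(w)\le2\beta$.*

Take $t=\beta'/(4d+4)$. Since $O$ is connected, $1$ is joined to each $g_u$ by a chain of points $g_{w_i}$ with $\operatorname{ex}(w_i)=0$ and consecutive distances at most $t$. Each word $v=w_{i+1}\bar w_i$ has $|g_v|\le t$. It also has $\operatorname{ex}(v)\le t$, because the second part of its trajectory is the left translate by $g_v$ of the trajectory of $w_i$.

Thus $b$ is a sum of at most $C\|b\|$ vectors $p(g_v)$, with $v$ in a fixed finite family. Order them so that the partial sums $s_j$ have norm at most $(2d+1)t$.

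We build $w$ in stages, so that the product after stage $j$ is $\exp(s_j)k_j$ with $k_j\in K\cap\mathcal B_t$. Appending the next $v$ gives $\exp(s_{j+1})k$ with $k\in K$ and $|k|\le(4d+4)t=\beta'$. By Step 1 and compactness, appending a word from a fixed finite family, with product in $K$ and $\operatorname{ex}\le\beta$, returns $k$ to $\mathcal B_t$. The products between blocks have norm at most $(2d+3)t\le\beta$, so (4.2) proves the claim.

*Step 3. The recursion.*

Let $\rho'$ be given by Step 1 for $\beta=\rho$. Write $\mathcal P(\Delta,\ell,\chi)$ for the statement that every point of $K\cap\mathcal B_{\rho'}$ is within $\Delta$ of some $g_w\in K$ with $|w|\le\ell$ and $\operatorname{ex}(w)\le\chi$.

Now let $t$ be given by Step 2 for $\beta=\rho'/5$. If $\mathcal P(\Delta,\ell,\chi)$ holds with $\Delta\le\beta$ and $\chi\ge\rho$, then:

$(*)$ Every $h\in\mathcal B_t$ with $p(h)\in\Lambda$ is within $\Delta$ of some $g_w$ with $p(g_w)=p(h)$, $|w|\le\ell+C\|p(h)\|$ and $\operatorname{ex}(w)\le\chi$.

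Indeed, take $w=w_1w_2$, where $w_2$ comes from Step 2 and $w_1$ approximates $hg_{w_2}^{-1}\in K\cap\mathcal B_{2\beta}$. Then $|g_{w_1}|+\operatorname{ex}(w_2)\le5\beta\le\chi$.

Fix $\nu\in(0,\frac12]$. Assume $\mathcal P(\Delta,\ell,\chi)$ with $\Delta$ small and $\chi\ge\rho$, and put $\sigma=\Delta^\nu$, so that $\Delta\le\sigma^2$. Let $w$ approximate $k\in K\cap\mathcal B_{\rho'}$, and write
$$\log(kg_w^{-1})=\sum_i[E_i,X_i],\qquad X_i\in\mathfrak k,\quad|X_i|\le C\Delta.$$

By (A4), there is a point $h$ within $\sigma^2$ of $\exp(\sigma E_i)$ with $p(h)\in\Lambda$ and $\|p(h)\|\le C\sigma^{-2/\kappa}$. Approximate it by a word $v_i$ using $(*)$. Approximate $\exp(X_i/\sigma)$ by a word $v_i'$ using $\mathcal P$. The logarithms of their products are
$$A_i=\sigma E_i+O(\sigma^2),\qquad B_i=X_i/\sigma+O(\Delta),$$
and both are $O(\sigma)$. Recall that
$$\log(e^Ae^Be^{-A}e^{-B})=[A,B]+O\big(|A||B|(|A|+|B|)\big).$$
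It follows that the word $v=\prod_iv_iv_i'\bar v_i\bar v_i'$ has $g_v\in K$ within $C\sigma\Delta$ of $kg_w^{-1}$. Hence $vw$ approximates $k$ within $C\sigma\Delta$, and $\operatorname{ex}(vw)\le\chi+C\sigma$ by (4.2). For small $\Delta$ this proves
$$\mathcal P(\Delta,\ell,\chi)\ \Longrightarrow\ \mathcal P\big(\Delta^{1+\nu/2},\ C(\ell+\Delta^{-2\nu/\kappa}),\ \chi+C\Delta^\nu\big).$$

Step 1 and compactness give $\mathcal P(\Delta_0,\ell_0,\rho)$ for every $\Delta_0>0$ and some $\ell_0$. The successive accuracies $\Delta_j$ decrease doubly exponentially. For small $\Delta_0$ we therefore get $\chi_j\le2\rho$ and $\ell_j\le C\Delta_j^{-2\nu/\kappa}$ for all $j$. Since $\Delta_{j+1}\ge\Delta_j^2$, the statement $\mathcal P(\Delta,C\Delta^{-4\nu/\kappa},2\rho)$ holds for all $\Delta<1$.

Choose $\nu\le a\kappa/4$ and put $\rho_0=t/2$. Applying $(*)$ to $h=x^{-1}x'$, with accuracy $\Delta/C$, finishes the proof. ∎

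Now let $T$, with state set $Q$, satisfy (3.1) through relations $R$ and $R'$. We take $\delta\le\varepsilon\le\varepsilon_0$, and reduce $\varepsilon_0$ finitely many times, depending only on $\Sigma$, $\tau$ and $D$. The set $Y_q=\{y:(q,y)\in R'\}$ is nonempty and lies within $\varepsilon$ of $H(q)$.

If $(x,q)\in R$ and the word $w$ keeps $x$ in $D$, then matching its steps in $T$ gives some $(xg_w,q')\in R$. We say that $w$ *leads* from $(x,q)$ to $q'$. In that case
$$\text{every point of }Y_qg_w\text{ is within }\delta|w|\text{ of a point of }Y_{q'}.\tag{4.3}$$
Since steps are isometries, it suffices to check this for one letter $u$. From $y\in Y_q$, the transition from $q$ to $q'$ is matched by some $y'\in Y_{q'}\cap\mathcal B_\delta(yg_v)$ with $v\in\mathsf U$. Then $\mathbf d(xg_u,xg_v)\le4\varepsilon+\delta$, which forces $v=u$ when $\varepsilon_0$ is small.

Write $\log_i$ for the coordinates of the logarithm, and define the *width* of $q$ by
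$$W(q)=\sum_{i=1}^n\ \sup_{y,y'\in Y_q}\log_i(yy'^{-1}).$$
It satisfies $0\le W(q)\le C\varepsilon$.

**Lemma 4.4.** *Let $w$ and $w'$, possibly equal, have length at most $t\le\varepsilon/\delta$. If both lead from $(x,q)$ to $q'$, then*
$$W(q')\ge W(q)+\tfrac12\mathbf d(xg_w,xg_{w'})-C\delta t.$$

*Proof.* Put $k=xg_w(xg_{w'})^{-1}$, so that $|k|\le2\varepsilon$. Write points $y,y'\in Y_q$ as $\alpha x$ and $\alpha'x$, with $|\alpha|,|\alpha'|\le2\varepsilon$. Then
$$yg_w(y'g_{w'})^{-1}=\alpha k\alpha'^{-1},\qquad yg_{w'}(y'g_w)^{-1}=\alpha k^{-1}\alpha'^{-1}.$$
By (4.3), the $i$-th term of $W(q')$ is at least $\log_i(\alpha k^{\pm1}\alpha'^{-1})-C\delta t$, for both signs. Moreover,
$$\log(\alpha k^{\pm1}\alpha'^{-1})=\log(yy'^{-1})\pm\log k+O(\varepsilon|k|),$$
because the remainder is smooth and vanishes both when $k=1$ and when $\alpha=\alpha'=1$.

For each $i$, choose the better sign and take the supremum over $y,y'$. Summing over $i$ and using $\sum_i|\log_ik|\ge|k|$ gives $W(q')\ge W(q)+(1-C\varepsilon)|k|-C\delta t$. ∎

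*Proof of Theorem 4.2.* **Upper bounds.** We apply Theorem 4.1. For (1), take $F=\{0\}$ and $L=2$.

For (2), take $F=\{0\}$ and $L=\lceil C\delta^{-1/(1+\kappa)}\rceil$, so that (A4) gives (4.1). The resulting exponent is $n-d+(r-d)/(1+\kappa)$. It tends to $n-d^2/r$ as $\kappa\uparrow r/d-1$.

For (3) we use Ruzsa's covering argument [Ruz99]. Write $\lambda=\lambda(\delta)$, fix a large $\gamma$, and put
$$L=2\lfloor\lambda/(4\delta)\rfloor,\qquad P=\Lambda_{L/2}\cap[-\gamma,\gamma].$$
Distinct points of $P$ differ by at least $\lambda-\delta L>s$. Choose a maximal $F\subset[-\gamma,\gamma]$ for which the sets $f+P+[0,s]$, $f\in F$, are disjoint. By maximality, $F+P-P+[-s,s]$ covers $[-\gamma,\gamma]$, which gives (4.1). Comparing lengths gives $|F||P|s\le4\gamma+1$. By (2.1), $|F|L^{r-1}\le C/s\le C/\lambda$, as required.

**Lower bounds.** Fix $a\in(0,1/(1+\kappa))$, and put $\Delta=\delta^{1-a}$ and $\ell=\delta^{-a/2}$. Then $\delta\ell=o(\Delta)$. To *steer* will mean to apply Lemma 4.3 with accuracy $\Delta$ and exponent $a/2$, and to match the word in $T$. This takes at most $C(\|b\|+\ell)$ steps.

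A *pair* is an element $(x,q)\in R$ with $|x|\le\rho_0$, and its *level* is $p(x)$. Choose $3\Delta$-separated points $k_1,\dots,k_M\in K\cap\mathcal B_{\rho_0/3}$, with
$$M\ge c\Delta^{-(n-d)}.$$
From a pair of level $b$ with $|b|\le\rho_0/3$, steer toward each of the points $k_j\exp b$. This produces $M$ pairs of level $b$, called its *offspring*, whose plant states are $\Delta$-separated.

Call the pair *resolved* if its offspring have $M$ distinct symbolic states. If instead two offspring share a state $q'$, Lemma 4.4 gives, for small $\delta$,
$$W(q')\ge W(q)+\Delta/4.\tag{4.4}$$
Since $Q$ is finite, some pair $(x_0,q_0)$ has maximal width.

*Case (1).* By (4.4), the pair $(x_0,q_0)$ is resolved, so $|Q|\ge M$. Let $a\downarrow0$.

*Case (2).* Put $L=\lceil\delta^{-1/(1+\kappa)}\rceil\ge\ell$, and let $A$ be a large constant. By (A4), the set $p(x_0)+\Lambda_L$ contains at least $c(A\delta L)^{-d}$ levels $b$ with $|b|\le\rho_0/3$ that are $A\delta L$-separated.

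For each such $b$, steer from $(x_0,q_0)$ toward $\exp b$. By Lemma 4.4 with $w=w'$, the width drops by at most $C\delta L$. Then, while the current pair is unresolved, pass to an offspring satisfying (4.4). By maximality of $W(q_0)$, this happens at most $C\delta L/\Delta$ times, which takes $O(L\delta\ell/\Delta)=o(L)$ steps.

The offspring of the final pair give $M$ distinct states for the level $b$. All of them are reached from $(x_0,q_0)$ in at most $CL$ steps, with $C$ independent of $A$.

If two levels shared one of these states, Lemma 4.4 would give it width at least $W(q_0)+(A/2-C)\delta L$. This is impossible for large $A$. Therefore
$$|Q|\ge cM(\delta L)^{-d}\ge c\,\delta^{-(1-a)(n-d)-d\kappa/(1+\kappa)}.$$
Let $a\downarrow0$ and $\kappa\uparrow r/d-1$.

*Case (3).* Put $\Phi(q)=\inf p(Y_q)-W(q)$. Every pair satisfies $|\Phi(q)-p(x)|\le C\varepsilon$. If $w$ leads from $(x,q)$ to $q'$ and $|w|\le\varepsilon/\delta$, then (4.3) and Lemma 4.4 give
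$$\Phi(q')\le\Phi(q)+p(g_w)+C\delta|w|.\tag{4.5}$$
By (4.3) and (4.4), an unresolved pair has an offspring with smaller $\Phi$.

Let $b_*>0$ attain the minimum defining $\lambda$. For $0\le j\le J=\lfloor\rho_0/(4b_*)\rfloor$, let $m_j$ be the least value of $\Phi$ on pairs of level $jb_*$. Such pairs exist, by steering from $x=1$, and each minimizing pair is resolved.

Put $\lambda'=C(\lambda+\delta\ell)$ with $C$ large. Applying (4.5) to the offspring of a minimizer shows that $M$ distinct states have $\Phi\in[m_j,m_j+\lambda']$. Applying it to a word that steers the minimizer to the next level shows that $m_{j+1}\le m_j+\lambda'$.

For small $\varepsilon_0$ and $\delta$ we have $m_J-m_0\ge\rho_0/5$. Every interval $[t,t+\lambda']\subseteq[m_0,m_J]$ contains some $m_j$, so at least $M$ states have $\Phi\in[t,t+2\lambda']$. Counting disjoint intervals, and using $\lambda\ge\delta$, gives
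$$|Q|\ge cM/\lambda'\ge cM/(\lambda\ell).$$
Let $a\downarrow0$. The last inequality in (3) follows from (2.2). ∎

**Remark 4.5.** The lower bounds also follow from (3.2) alone, provided $T$ has inputs $\mathsf U$ and both relations answer each input with the same input, as feedback refinement relations do [RWR17].

Take $Y_q$ from the left relation, and take $R$ from the right one, restricted to states with $Y_q\ne\varnothing$. Some pair has $|x|\le2\varepsilon$. If $xg_u\in\mathcal B_{3\rho}(D_0)$ and $3\varepsilon\le\rho$, then $u$ is enabled at every $y\in Y_q$, and hence at $q$. So steering words can be matched and (4.3) holds. The proof is otherwise unchanged, except that the levels in Case (3) are shifted by the initial $p(x)$.

## 5. Example

The vehicle of [ZPMT12] has position $z\in\mathbb C$, heading $\theta\in\mathbb R$ and dynamics
$$\dot z=v\,\frac{e^{i(\alpha+\theta)}}{\cos\alpha},\qquad\dot\theta=v\tan\varphi,\qquad\alpha=\arctan\big(\tfrac12\tan\varphi\big).$$
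The inputs are $(v,\varphi)\in[-1,1]^2\cap\mu\mathbb Z^2$, and $\tau=0.3$. After centering, $D=[-5,5]^2\times[-\pi,\pi]$. The value used in [ZPMT12] is $\mu=0.3$.

This system is invariant on $G=\mathbb C\times\mathbb R$ with the product $(z,\theta)(z',\theta')=(z+e^{i\theta}z',\theta+\theta')$. Here $n=3$, $d=1$ and $p=\theta$. Our proofs involve only a fixed bounded set, on which $\mathbf d$ is equivalent to the infinity norm, so either metric may be used below.

**Corollary 5.1.** *For almost every $\mu\in(0,\frac12]$ and every sufficiently small fixed $\varepsilon$,*
$$N_\varepsilon(\delta)=\delta^{-(3-1/\lfloor1/\mu\rfloor)+o(1)}.$$
*For $\mu=0.3$ and every sufficiently small fixed $\varepsilon$,*
$$\delta^{-8/3+o(1)}\le N_\varepsilon(\delta)=\delta^{-2+o(1)}/\lambda(\delta)\le\delta^{-14/5+o(1)}.$$

*Proof.* Assumption (A1) holds by changing the sign of $v$, and (A3) holds because $d=1$. The group $\Lambda$ is generated by the numbers $\mu\tau\tan j\mu$, for $1\le j\le m=\lfloor1/\mu\rfloor$. We first show that $r=m$ and that, for a suitable $\omega$,
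$$|b|\ge c\|b\|^{-\omega}\qquad(0\ne b\in\Lambda).\tag{5.1}$$

The functions $\tan j\mu$ are linearly independent, since each has a pole at $\pi/(2j)$ that its predecessors lack. By [KM98], if $1,f_2,\dots,f_m$ are linearly independent real analytic functions on an interval, then at almost every point, and for every $\omega>m-1$, their nontrivial integer combinations of height $H$ have modulus at least $cH^{-\omega}$. Take $f_j=\tan j\mu/\tan\mu$. For almost every $\mu$, this gives $r=m$ and (5.1) for every $\omega>m-1$.

For $\mu=0.3$, put $\zeta=e^{3i/5}$. Then
$$f_2=\frac{(\zeta+1)^2}{\zeta^2+1},\qquad f_3=\frac{\zeta^2+\zeta+1}{\zeta^2-\zeta+1}.$$
As rational functions of $\zeta$, these have distinct poles. Clearing denominators therefore turns a nontrivial integer combination of $1,f_2,f_3$ into $P(\zeta)$, where $P$ is a nonzero integer polynomial of degree at most four. Shidlovskii's linear independence measure over $\mathbb Q(i)$ [Shi89, Ch. 11] gives $|P(\zeta)|\ge cH(P)^{-\omega}$ for every $\omega>4$, where $H(P)$ is the height. Thus $r=3$, and (5.1) holds for every $\omega>4$.

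Inequality (5.1) implies $\lambda(\delta)\ge c\delta^{\omega/(1+\omega)}$. It also implies (A4). Indeed, Dirichlet's theorem gives coprime integers $j,k$ with $1\le k\le L$ and $|kf_2-j|\le1/L$, and (5.1) forces $k\ge cL^{1/\omega}$. The first $k$ multiples of $f_2$ are $O(1/k)$-dense modulo one, so $\kappa=1/\omega$ works.

It remains to check (A2). Take
$$O=\{|z|<\tfrac12,\ |\theta|<\tfrac12\},\qquad D_0=\{|z|\le4,\ |\theta|\le2\}.$$
One step moves less than $0.4$ and turns less than $0.5$. Put $l=\mu\tau\le0.15$, $u_0=(\mu,0)$ and $u_1=(\mu,\mu)$. The words $u_0$ and $u_1u_0\bar u_1$ translate the vehicle by independent vectors of length $l$, and every point of the plane is within $l$ of the lattice they span. By the Steinitz lemma, these words and their reverses bring any position with $|z|\le0.55$ back to $|z|\le l$ while keeping $|z|\le1.7$.

Given $b\in\Lambda$ with $|b|<\frac12$, write it as a sum of turns with partial sums in $[-\frac32,\frac32]$, and recenter after each turn. The resulting word $w_b$ ends at heading $b$ with $|z|\le l$. Along the way, $|z|\le1.7$ and $|\theta|\le2$.

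The word $w_bu_0\bar w_b$ translates by $le^{ib}$ and strays at most $1.85$ in position. Since $\Lambda$ is dense, these translations generate a dense subgroup of $\mathbb C$. By the Steinitz lemma, each of its elements of modulus at most $0.65$ is reached with $|z|\le3.1$ throughout. Appending the words $w_b$ gives a set of reachable points that is dense in $O$.

Theorem 4.2(3) now gives both claims. ∎

For comparison, take $D=G=SO(3)$ and any finite reversible set of rotations generating a dense subgroup. Theorem 4.2(1) gives $N_\varepsilon(\delta)=\delta^{-3+o(1)}$. The grid exponent is thus optimal for these attitude kinematics, but not for the planar vehicle of the same dimension.

## 6. Discussion

For the systems considered here, the commutator directions must be resolved at scale $\delta^{1+o(1)}$, although outputs are only needed at a fixed precision. Polynomial savings come only from the abelian directions, and the arithmetic of the inputs determines their size. At $\mu=0.3$, the gap between $8/3$ and $14/5$ is purely a question about integer combinations of $\tan0.3$, $\tan0.6$ and $\tan0.9$.

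The upper bounds count states, not transitions. We have not computed $\varepsilon_0$, so we do not claim the lower bounds at the precision $0.2$ used in [ZPMT12]. They also do not cover models that satisfy only (3.2) and relabel inputs. The exponents for continuous input sets, and for groups with a non-abelian nilpotent quotient, are not determined here.
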